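**Research Article**

Claude

*Autonomous unpublished manuscript*

# Modified Lagrangian Decomposition with Logarithmically Many Newton Steps for Blocks with Self-Concordant Barriers

We give a smooth separable Lagrangian method for convex programs that have a saddle point and whose blocks are described by self-concordant barriers. The blocks are coordinated by averaging, and the error after $K$ rounds is $O(1/K)$. After initialization, all $K$ rounds together need only $O(\log K\sum_i\sqrt{\nu_i})$ Newton steps, where $\nu_i$ is the barrier parameter of block $i$. Apart from these steps, a round costs each block one solve with a matrix that is already factorized. The Newton work thus has the order of a single short-step interior-point solution of each block.

## 1. Introduction

Many large convex programs consist of $p$ blocks tied together by $m$ shared constraints. A decomposition method lets the blocks work separately and reconciles them in rounds of coordination. Its cost has three parts:

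(i) the number of rounds;

(ii) the size of the messages and the work of the coordinator;

(iii) the work inside the blocks, measured here in *Newton steps*. A Newton step consists of one evaluation of a gradient and a Hessian and one factorization of a block matrix.

The partial inverse method [1] and the separable augmented Lagrangian algorithm (SALA) [2] reduce (ii) to averaging vectors in $\mathbb R^m$. For inequality constraints, however, their subproblems are only once differentiable. Hamdi [3] and Hamdi and Mukheimer [4] therefore replaced the quadratic penalty by a smooth rescaling function, so that the blocks could use Newton's method. The analysis in [4] assumes exact block minimization. It leaves open how much Newton work a smooth decomposition method needs.

Our aim is to answer this question when block $i$ has a $\nu_i$-self-concordant barrier and the problem has a saddle point. This setting includes linear, convex quadratic, second-order cone and semidefinite blocks. Two main approaches are available, and each has a drawback.

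The first approach keeps the averaging. Alternating direction methods reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds [5]; see [6] for nonlinear coupling. An interior-point method [7, 8] solves each subproblem in $O(\sqrt{\nu_i}\log(1/\varepsilon))$ Newton steps. The resulting bound for (iii) is the product of these two numbers.

The second approach applies Newton's method to the barrier-smoothed dual [9, 10]. The number of master iterations is then logarithmic in $1/\varepsilon$, but each of them assembles and solves a system of order $m$.

We show that averaging is compatible with a logarithmic Newton count. Our method has error $O(1/K)$ at its last iterate. If $N_i(K)$ is the number of Newton steps that block $i$ takes after initialization and up to round $K$, then

$$\sum_{i=1}^p N_i(K)\le C\,\lceil\log_2K\rceil\sum_{i=1}^p\sqrt{\nu_i}. \tag{1.1}$$

The constant $C$ is absolute. It does not depend on the data, the penalty parameter, or the distance to a solution. For bounded blocks with known approximate analytic centers, the initialization has logarithmic cost as well. Between Newton steps a block does not evaluate its barrier at all, and it performs one solve with stored factors per round.

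For example, let every block have $n$ variables and $O(n)$ dense linear inequalities, and let it meet $O(n)$ coupling constraints. The matrix work per block in $K$ rounds is then on average $O(n^{3.5}\log K+n^2K)$, whereas the product bound gives $O(n^{3.5}K\log K)$. We work in exact arithmetic and make no attempt to optimize constants.

The proof has two main ideas. First, one Newton step is spread over many rounds, and its correction is applied in proportion to the distance travelled. The replies of a block then do not jump when its model is renewed. Second, motion in the barrier metric makes successive replies contract. When the coordination is anchored at its starting point, the total contraction available is so small that the weighted distance travelled between rounds $J$ and $2J$ is bounded independently of $J$.

Several ingredients come from earlier work. Anchoring is due to Halpern [11], and its $O(1/K)$ rate to Sabach and Shtern [12] and Lieder [13]. We use the recursion for successive differences from [12]. Anchored Peaceman–Rachford splitting with exact subproblems appears in [14]. Estimating the distance to a solution by the largest distance from the start is an idea of [15]. Bounding two kinds of cost separately is the theme of the sliding methods [16, 17], whose local steps are first-order steps.

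Among barrier methods, [18, 19] combine a barrier with first-order coordination and solve a subproblem at every iteration. Laude [20] chooses proximal step sizes so that each subproblem starts in the region of quadratic convergence. Dai et al. [21] obtain the short-step bound for a barrier augmented Lagrangian, using Newton systems for the whole problem. In online learning, [22] uses one Newton step per round, and [23] inverts the Hessian in only a vanishing fraction of the rounds. We know of no earlier method that combines $O(1/\varepsilon)$ rounds of averaging with a Newton count logarithmic in $1/\varepsilon$.

Section 2 describes the work of one block. Section 3 states the decomposition algorithm and relates it to the Lagrangians of [4]. Section 4 proves the bounds, gives a linearly convergent version for linear programs, and discusses sharpness.

## 2. Newton Steps with Moving Parameters

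Let $X\subset\mathbb R^n$ be a closed convex set with nonempty interior that contains no line. Let $B$ be a $\nu$-self-concordant barrier for $X$. For $z\in\operatorname{int}X$ put $\|h\|_z=(h^\top\nabla^2B(z)h)^{1/2}$, and denote the dual norm by $\|\cdot\|_z^*$. We use only the following standard properties [8, Sections 4.1–4.3].

(P1) $\nabla^2B(z)$ is positive definite, $\nu\ge1$, and $\|\nabla B(z)\|_z^*\le\sqrt\nu$.

(P2) $\nabla B(z)^\top(x-z)\le\nu$ for all $x\in X$.

(P3) If $\rho=\|x-z\|_z<1$, then $x\in\operatorname{int}X$, $\|\cdot\|_x^*\le(1-\rho)^{-1}\|\cdot\|_z^*$, and
$$\|\nabla B(x)-\nabla B(z)-\nabla^2B(z)(x-z)\|_z^*\le\frac{\rho^2}{1-\rho}.$$

(P4) If $x\in\operatorname{int}X$ and $\rho=\|x-z\|_z$, then $(\nabla B(x)-\nabla B(z))^\top(x-z)\ge\rho^2/(1+\rho)$.

**Lemma 2.1.** *For $z\in\operatorname{int}X$ and $x'\in X$,*
$$\nabla B(z)^\top(x'-z)+\tfrac12\|x'-z\|_z\le\tfrac52\nu. \tag{2.1}$$

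*Proof.* Write $x'-z=\rho h$ with $\rho\ge0$ and $\|h\|_z=1$, and put $\alpha=\nabla B(z)^\top h+\frac12$. The left side is $\rho\alpha$, and $\alpha\le\frac32\nu$ by (P1). This settles the case $\rho\le1$.

If $\rho>1$, then $z+h\in\operatorname{int}X$, and (P4) gives $\alpha\le\nabla B(z+h)^\top h$. By (P2) at $z+h$ we get $(\rho-1)\alpha\le\nu$. Adding $\alpha\le\frac32\nu$ proves the claim. □

Fix $\lambda>0$, a vector $c$, and an affine map $a(x)=Ax-b$ into $\mathbb R^m$. A block follows the minimizer of

$$\Theta(x;s,\mu)=c^\top x-s^\top a(x)+\frac\lambda2\|a(x)\|^2+\mu B(x) \tag{2.2}$$

while the parameters $s\in\mathbb R^m$ and $\mu>0$ change. Its *state* consists of the current $(x,s,\mu)$, a progress variable $\ell\in[0,1]$, and the data of its last renewal. A *renewal* sets $z=x$, $\bar\mu=\mu$, $\ell=0$, and computes

$$\nabla B(z),\quad H=\nabla^2B(z),\quad e=\nabla\Theta(z;s,\mu),\quad M=\bar\mu H+\lambda A^\top A,\quad q=-M^{-1}e,$$

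keeping a factorization of $M$. Each renewal counts as one Newton step. The barrier is evaluated nowhere else.

We call the state *admissible* if $z\in\operatorname{int}X$ and

$$\|e\|_z^*\le\frac{\bar\mu}{40},\qquad \|x-z\|_z+\frac{|\mu-\bar\mu|}{\bar\mu}\le\frac\ell8, \tag{2.3}$$

$$c+A^\top(\lambda a(x)-s)+\mu\nabla B(z)+\bar\mu H(x-z)=(1-\ell)e. \tag{2.4}$$

A renewal at a point with $\|\nabla\Theta(x;s,\mu)\|_x^*\le\mu/40$ produces an admissible state.

**Algorithm 2.2.** Given an admissible state with $\ell<1$ and increments $\Delta s,\Delta\mu$ with $\mu+\Delta\mu>0$, set $\beta=1$. Repeat the following *pass* until $\beta=0$.

*Step 1.* Compute
$$d=M^{-1}\big(A^\top\Delta s-\Delta\mu\,\nabla B(z)\big),\qquad \sigma=\|d\|_z+\frac{|\Delta\mu|}{\bar\mu},\qquad \theta=\min\Big\{\beta,\frac{1-\ell}{10\sigma}\Big\},$$
with $\theta=\beta$ if $\sigma=0$.

*Step 2.* Update
$$x\leftarrow x+\theta(d+10\sigma q),\quad s\leftarrow s+\theta\Delta s,\quad \mu\leftarrow\mu+\theta\Delta\mu,\quad \ell\leftarrow\ell+10\theta\sigma,\quad\beta\leftarrow\beta-\theta.$$

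*Step 3.* If $\ell=1$, perform a renewal.

The *length* of a call is $L=\sum\theta\sigma$, summed over its passes. The state is kept from one call to the next. Hence any sequence of calls contains at most $1+10\sum L$ Newton steps.

*Remark 2.3.* When $\ell=1$, equation (2.4) reads $x=z-M^{-1}\nabla\Theta(z;s,\mu)$. Thus consecutive renewal points differ by one Newton step, and $\ell$ records how much of it has been executed. One step may extend over many calls, and one call may contain several steps.

Define the local price $v$ and the vector $\xi$ by

$$v=s-\lambda a(x),\qquad \xi=A^\top v-c.$$

Neither changes at a renewal. By (2.4),

$$\xi=\mu\nabla B(z)+\bar\mu H(x-z)-(1-\ell)e. \tag{2.5}$$

**Proposition 2.4.** *Algorithm 2.2 preserves admissibility. In an admissible state $x\in\operatorname{int}X$ and*
$$\xi^\top(x'-x)\le3\nu\mu\qquad\text{for all }x'\in X. \tag{2.6}$$

*Proof.* From $\bar\mu\|q\|_z^2\le q^\top Mq=-e^\top q$ we get $\|q\|_z\le1/40$. Step 2 therefore increases $\|x-z\|_z+|\mu-\bar\mu|/\bar\mu$ by at most $\frac54\theta\sigma$, which is the increase of $\ell/8$. It changes each side of (2.4) by $-10\theta\sigma e$. So Step 2 preserves admissibility, and $x\in\operatorname{int}X$ by (P3).

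Suppose that $\ell=1$. Put $\rho=\|x-z\|_z$ and $\zeta=|\mu-\bar\mu|/\bar\mu$, so that $\rho+\zeta\le1/8$. By (2.4),
$$\nabla\Theta(x;s,\mu)=\mu\big(\nabla B(x)-\nabla B(z)-H(x-z)\big)+(\mu-\bar\mu)H(x-z).$$
Then (P3) gives
$$\frac{\|\nabla\Theta(x;s,\mu)\|_x^*}{\mu}\le\frac1{1-\rho}\Big(\frac{\rho^2}{1-\rho}+\frac{\rho\zeta}{1-\zeta}\Big)\le\Big(\frac87\Big)^2\rho(\rho+\zeta)\le\frac1{49}.$$
The renewed state is thus admissible.

Finally, (2.3) and (2.5) give $\xi=\mu(\nabla B(z)+h)$ with
$$\|h\|_z^*\le\frac87\Big(\frac\ell8+\frac{1-\ell}{40}\Big)\le\frac17.$$
Lemma 2.1 yields $\xi^\top(x'-z)\le\frac52\nu\mu$. Also $\xi^\top(z-x)\le\mu(\sqrt\nu+\frac17)/8\le\nu\mu/7$. Adding these two inequalities proves (2.6). □

The next proposition is the key estimate. It charges the length of a call to the contraction of the reflected reply
$$o=2\lambda a(x)-s=\lambda a(x)-v.$$

**Proposition 2.5.** *A call of Algorithm 2.2 has finitely many passes. Let $\Delta o$ be the resulting change of $o$, and let $\mu_-$ be the smaller of the initial and final values of $\mu$. Then*
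$$\frac1\lambda\|\Delta o\|^2+\frac49\mu_-L^2\le\frac1\lambda\|\Delta s\|^2+\frac{9\nu(\Delta\mu)^2}{\mu_-}. \tag{2.7}$$

*Proof.* Consider one pass, and denote its increments by $\delta x,\delta v,\delta\xi,\delta o$. Put $d'=d+10\sigma q$. By (2.5),
$$\delta x=\theta d',\qquad \delta\xi=\theta\big(\Delta\mu\,\nabla B(z)+\bar\mu Hd'+10\sigma e\big).$$
Let $P=\|d'\|_z$ and $Q=\sqrt\nu\,|\Delta\mu|/\bar\mu$. Since $\|d'-d\|_z\le\sigma/4$ and $\nu\ge1$, we have $\sigma\le P+\sigma/4+Q$, that is, $\sigma\le\frac43(P+Q)$. Using (P1) and (2.3),

$$\begin{aligned}
\frac{\delta\xi^\top\delta x}{\theta^2\bar\mu}&\ge P^2-PQ-\frac{\sigma P}4\ \ge\ \frac23P^2-\frac43PQ\\
&=\frac29(P+Q)^2+\frac49(P-2Q)^2-2Q^2\ \ge\ \frac{\sigma^2}8-2Q^2 .
\end{aligned}$$

Next, $\theta\Delta s=\lambda A\delta x+\delta v$, $\delta o=\lambda A\delta x-\delta v$, and $\delta\xi=A^\top\delta v$. Hence
$$\|\delta o\|^2=\theta^2\|\Delta s\|^2-4\lambda\,\delta\xi^\top\delta x.$$
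By (2.3), $\bar\mu\ge\frac89\mu_-$. Combining these facts gives

$$\frac1\lambda\Big\|\frac{\delta o}\theta\Big\|^2+\frac49\mu_-\sigma^2\le\frac1\lambda\|\Delta s\|^2+\frac{9\nu(\Delta\mu)^2}{\mu_-}. \tag{2.8}$$

The right side is the same for all passes, so $\sigma$ is bounded during the call. Every pass other than the first and the last has $\theta=1/(10\sigma)$, and therefore the call is finite.

The numbers $\theta$ sum to one, $\Delta o=\sum\theta\,(\delta o/\theta)$, and $L=\sum\theta\sigma$. Averaging (2.8) with the weights $\theta$ and applying Jensen's inequality proves (2.7). □

*Remark 2.6.* If $\Delta s=0$ and $\mu$ is multiplied by a factor in $[\frac12,2]$, then $|\Delta\mu|\le\mu_-$, and (2.7) gives $L\le\frac92\sqrt\nu$. Such a call takes at most $46\sqrt\nu$ Newton steps. This is the usual short-step bound.

## 3. Anchored Separable Lagrangian Algorithm

We consider the problem

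$$f^*=\min\Big\{\sum_{i=1}^pc_i^\top x_i:\ \sum_{i=1}^pa_i(x_i)=0,\ \ x_i\in X_i,\ i=\overline{1,p}\Big\}, \tag{SP}$$

where $a_i(x_i)=A_ix_i-b_i\in\mathbb R^m$. From now on, symbols without a block index are stacked over the blocks. Thus $X=\prod_iX_i$ and $a(x)=Ax-b\in\mathbb R^{pm}$, with $A$ block diagonal. We make two assumptions.

(A1) Each $X_i$ is closed and convex, has nonempty interior, contains no line, and is given with a $\nu_i$-self-concordant barrier $B_i$.

(A2) There is a saddle point $(x^*,u^*)$. That is, $x^*$ is feasible and minimizes $c^\top x-u^{*\top}\sum_ia_i(x_i)$ over $X$.

Allocations $y=(y_1,\dots,y_p)$ lie in $\mathcal A=\{y:\sum_iy_i=0\}$. Given a price $u\in\mathbb R^m$ and an allocation $y_i$, the modified Lagrangian of block $i$ is

$$c_i^\top x_i-u^\top(a_i(x_i)-y_i)+\frac\lambda2\|a_i(x_i)-y_i\|^2+\mu B_i(x_i). \tag{3.1}$$

Up to a constant, this is the function (2.2) with $s=u+\lambda y_i$.

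*Remark 3.1.* The problem of [4] is to minimize $\sum_if_i(x_i)$ subject to $\sum_ig_{ij}(x_i)\ge0$, $j=\overline{1,m}$, with $f_i$ convex and $g_{ij}$ concave. There the solution set is nonempty and bounded, and Slater's condition holds. Restrict $x_i$ to a large ball, with barrier $B_i^0$, and add variables $\tau_i\ge f_i(x_i)$ and $w_{ij}\le g_{ij}(x_i)$. Minimizing $\sum_i\tau_i$ subject to $\sum_iw_i=0$ is a problem of the form (SP), and (A2) holds.

For quadratic data, (A1) holds with
$$B_i=B_i^0(x_i)-\log(\tau_i-f_i(x_i))-\sum_j\log(g_{ij}(x_i)-w_{ij}).$$
Barriers for many other functions are given in [7]. Minimizing (3.1) over $\tau_i$ and $w_i$ leaves, up to a constant,
$$f_i(x_i)+\mu B_i^0(x_i)-\mu\sum_{j=1}^m\varphi\Big(\sqrt{\lambda/\mu}\,\big(g_{ij}(x_i)-y_{ij}-u_j/\lambda\big)\Big),$$
where $\varphi(0)=0$ and $\varphi'(t)=(\sqrt{t^2+4}-t)/2$. This $\varphi$ is of logarithmic-quadratic type [24] and belongs to the class of rescaling functions used in [4]. Our scaling and updates differ from those of [4], and we make no claim about the algorithm given there.

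Let $\gamma_i>0$ be the cost assigned to one Newton step of block $i$; the choice $\gamma_i=1$ gives (1.1). Put

$$\Gamma=\sum_i\gamma_i\sqrt{\nu_i},\qquad\omega_i=\frac{\gamma_i}{\Gamma\sqrt{\nu_i}},\qquad\text{so that}\qquad\sum_i\omega_i\nu_i=1,\quad\sum_i\frac{\gamma_i^2}{\omega_i}=\Gamma^2. \tag{3.2}$$

We also set $\eta=10^{-3}$ and $\|(y,u)\|_\lambda^2=\lambda\|y\|^2+p\|u\|^2/\lambda$.

**Algorithm 3.2.**

*Step 1.* Select $\lambda>0$, $y^1\in\mathcal A$, $u^1\in\mathbb R^m$ and $R_0>0$. Set $\mu_1=\eta R_0^2$ and $k=1$. Bring each block to an admissible state with $\ell<1$, parameters $(u^1+\lambda y_i^1,\ \omega_i\mu_1)$ and current point $x_i^1$. We require
$$2\sqrt\lambda\,\|a(x^1)-y^1\|\le R_0. \tag{3.3}$$

*Step 2.* Compute
$$\delta^k=\frac1p\sum_ia_i(x_i^k),\qquad \hat y_i^k=2\big(a_i(x_i^k)-\delta^k\big)-y_i^k,\qquad\hat u^k=u^k-2\lambda\delta^k.$$

*Step 3.* Update
$$(y^{k+1},u^{k+1})=\frac3{k+3}(y^1,u^1)+\frac k{k+3}(\hat y^k,\hat u^k),$$
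$$R_k=\max\big\{R_{k-1},\ \|(\hat y^k-y^1,\hat u^k-u^1)\|_\lambda\big\},\qquad\mu_{k+1}=\frac{\eta R_k^2}{k+1}.$$

*Step 4.* Each block calls Algorithm 2.2 once, to move its parameters to $(u^{k+1}+\lambda y_i^{k+1},\ \omega_i\mu_{k+1})$. Its new current point is $x_i^{k+1}$. Increase $k$ by one and return to Step 2.

A round requires one sum of vectors in $\mathbb R^m$ and one sum of scalars. Theorem 4.4 shows how to carry out Step 1 for bounded blocks without information about the solution.

Replacing $(a,y,u)$ by $(\sqrt\lambda\,a,\sqrt\lambda\,y,u/\sqrt\lambda)$ reduces the algorithm to the case $\lambda=1$, without changing $x^k$, $R_k$ or $\mu_k$. **All proofs below take $\lambda=1$.** In them we identify a price $u$ with $(u,\dots,u)\in\mathcal V=\mathcal A^\perp$, so that $\|(y,u)\|_1=\|y+u\|$ is a Euclidean norm. We write

$$s^k=y^k+u^k,\quad t^k=\hat y^k+\hat u^k,\quad a^k=a(x^k),\quad v^k=s^k-a^k,\quad a^*=a(x^*),\quad s^*=a^*+u^*.$$

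Let $\mathcal R=P_{\mathcal A}-P_{\mathcal V}$ be the orthogonal reflection in $\mathcal A$.

**Lemma 3.3.** *For $\lambda=1$ one has $t^k=\mathcal R(a^k-v^k)$, $\|t^k-s^k\|=2\|a^k-y^k\|$, and*
$$\|s^k-s^*\|^2-\|t^k-s^*\|^2=4\langle a^k-a^*,v^k-u^*\rangle. \tag{3.4}$$

*Proof.* Step 2 reads $\hat y^k=2P_{\mathcal A}a^k-y^k$ and $\hat u^k=u^k-2P_{\mathcal V}a^k$. Hence $t^k=\mathcal R(2a^k-s^k)$ and $t^k-s^k=2\mathcal R(a^k-y^k)$. Since $s^*=\mathcal R(a^*-u^*)$, the two norms in (3.4) are those of $(a^k-a^*)\pm(v^k-u^*)$. □

In particular, (3.3) says that $R_1=R_0$.

## 4. Convergence and Complexity Analysis

Throughout this section (A1) and (A2) hold. For a saddle point $(x^*,u^*)$ put

$$d_0=\|(y^1-a(x^*),\,u^1-u^*)\|_\lambda,\qquad R=\max\{R_0,3d_0\}.$$

Summing (2.6) over the blocks and using (3.2), we obtain

$$\langle A^\top v^k-c,\ x'-x^k\rangle\le3\mu_k\qquad\text{for all }x'\in X. \tag{4.1}$$

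We begin with two propositions. The first bounds the iterates, and the second bounds their motion.

**Proposition 4.1.** *For $\lambda=1$ and all $k\ge1$, one has $R_k\le R$ and $\|s^k-s^*\|^2\le d_0^2+4\eta R^2$.*

*Proof.* By (A2), $\langle A^\top u^*-c,x^k-x^*\rangle\le0$. Adding this to (4.1) with $x'=x^*$ gives $\langle a^k-a^*,v^k-u^*\rangle\ge-3\mu_k$. By (3.4),

$$\|t^k-s^*\|^2\le\|s^k-s^*\|^2+12\mu_k. \tag{4.2}$$

Fix $K$. For $k\le K$ we have $\mu_k\le\eta R_K^2/k$, so Step 3 and convexity give
$$\|s^{k+1}-s^*\|^2\le\frac3{k+3}\big(d_0^2+4\eta R_K^2\big)+\frac k{k+3}\|s^k-s^*\|^2.$$
By induction, $\|s^k-s^*\|^2\le d_0^2+4\eta R_K^2$ for $k\le K$. Then (4.2) gives $\|t^k-s^*\|^2\le d_0^2+16\eta R_K^2$, whence
$$\|t^k-s^1\|\le2d_0+4\sqrt\eta\,R_K\le2d_0+R_K/3.$$
Thus $R_K\le\max\{R_0,\,2d_0+R_K/3\}$, which implies $R_K\le R$. □

Let $L_{ik}$ be the length of the call that takes block $i$ from $x_i^k$ to $x_i^{k+1}$. Put

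$$\Lambda_k^2=\sum_i\omega_iL_{ik}^2,\qquad W_k=k(k+1)(k+2).$$

**Proposition 4.2.** *For $\lambda=1$ and all $k\ge1$,*

$$R_k\le\Big(1+\frac2k\Big)R_{k-1}, \tag{4.3}$$

$$W_k\|t^{k+1}-t^k\|^2+\frac{4\eta}9\sum_{j=1}^kj^2R_{j-1}^2\Lambda_j^2\le4kR_k^2, \tag{4.4}$$

$$\|t^k-s^k\|\le\frac{5R_k}k. \tag{4.5}$$

*Proof.* Step 3 says that $s^{j+1}-s^1=\frac j{j+3}(t^j-s^1)$. Subtracting consecutive equations gives
$$s^{j+1}-s^j=\frac{j-1}{j+2}\,(t^j-t^{j-1})+\frac3{j+2}\cdot\frac{t^j-s^1}{j+3},$$
where we set $t^0=t^1$. The right side is a convex combination. Taking squared norms and multiplying by $W_j$, we get

$$W_j\|s^{j+1}-s^j\|^2\le W_{j-1}\|t^j-t^{j-1}\|^2+3R_j^2. \tag{4.6}$$

Let $\underline\mu_j=\min\{\mu_j,\mu_{j+1}\}$. Sum (2.7) over the blocks, recalling that block $i$ has barrier weight $\omega_i\mu_j$. By Lemma 3.3, $t^j$ is the image of the stacked reflected replies under the isometry $\mathcal R$. With (3.2) this gives

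$$\|t^{j+1}-t^j\|^2+\frac49\,\underline\mu_j\Lambda_j^2\le\|s^{j+1}-s^j\|^2+\frac{9(\mu_{j+1}-\mu_j)^2}{\underline\mu_j}. \tag{4.7}$$

We prove (4.3) and (4.4) together by induction. Inequality (4.3) holds for $k=1$ because $R_1=R_0$. Assume that it holds for all indices $j\le k$. For these indices,
$$\frac j{j+1}\le\frac{\mu_{j+1}}{\mu_j}\le\frac{(j+2)^2}{j(j+1)}\le1+\frac4j.$$
Hence $(\mu_{j+1}-\mu_j)^2/\underline\mu_j\le16\mu_j/j^2$. Since $W_j\le6j^3$ and $\mu_j=\eta R_{j-1}^2/j$, it follows that
$$\frac{9W_j(\mu_{j+1}-\mu_j)^2}{\underline\mu_j}\le864\,\eta R_{j-1}^2\le R_j^2,\qquad W_j\,\underline\mu_j\ge\eta j^2R_{j-1}^2.$$
Multiplying (4.7) by $W_j$ and using (4.6), we find
$$W_j\|t^{j+1}-t^j\|^2+\frac{4\eta}9j^2R_{j-1}^2\Lambda_j^2\le W_{j-1}\|t^j-t^{j-1}\|^2+4R_j^2.$$
As $W_0=0$, summation over $j\le k$ proves (4.4). In particular, $\|t^{k+1}-t^k\|\le2R_k/(k+1)$. Since $R_{k+1}\le R_k+\|t^{k+1}-t^k\|$, inequality (4.3) holds for $k+1$. This completes the induction.

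Finally, (4.6) and (4.4) give $W_k\|s^{k+1}-s^k\|^2\le4kR_k^2$, so $\|s^{k+1}-s^k\|\le2R_k/(k+1)$. Step 3 also gives $\|t^k-s^{k+1}\|\le3R_k/(k+3)$. Adding the two bounds proves (4.5). □

We can now prove the main result.

**Theorem 4.3.** *Assume (A1) and (A2), and run Algorithm 3.2 with any $\lambda>0$. For every $K\ge1$, the point $x^K$ lies in $\operatorname{int}X$, and the following hold.*

(i) *The coupling constraints satisfy*
$$\Big\|\sum_ia_i(x_i^K)\Big\|\le\frac52\sqrt{\frac p\lambda}\;\frac RK.$$

(ii) *The objective satisfies*
$$0\le c^\top x^K-f^*-u^{*\top}\sum_ia_i(x_i^K)\le\frac{R^2}K.$$

(iii) *Let $N_i(K)$ be the number of Newton steps taken by block $i$ between $x_i^1$ and $x_i^K$. Then*
$$\sum_i\gamma_iN_i(K)\le5400\,\lceil\log_2K\rceil\sum_i\gamma_i\sqrt{\nu_i}.$$
*In the same period, block $i$ performs at most $K+2N_i(K)$ solves with stored factors.*

*Moreover, $(y^k,u^k)$ is bounded, and every limit point of $(x^k,u^k)$ is a saddle point. If the solution set of (SP) is bounded, then so is $(x^k)$.*

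*Proof.* Proposition 2.4 gives $x^K\in\operatorname{int}X$.

(i) Since $y^K\in\mathcal A$, we have $\|\sum_ia_i(x_i^K)\|\le\sqrt p\,\|a^K-y^K\|$. Now apply Lemma 3.3, (4.5) and Proposition 4.1.

(ii) The middle expression equals $\langle c,x^K-x^*\rangle-\langle u^*,a^K-a^*\rangle$, which is nonnegative by (A2). By (4.1) and (3.4), it is at most
$$\langle a^K-a^*,v^K-u^*\rangle+3\mu_K\le\tfrac12\|s^K-s^*\|\,\|s^K-t^K\|+3\mu_K.$$
Proposition 4.1 gives $\|s^K-s^*\|\le0.35R$. With (4.5), the right side is at most $(0.875+0.003)R^2/K$.

(iii) Let $J\ge1$. By (4.3),
$$\frac{R_{2J-1}}{R_{J-1}}\le\prod_{j=J}^{2J-1}\frac{j+2}j=\frac{2J(2J+1)}{J(J+1)}\le4.$$
Use (4.4) with $k=2J-1$, and keep only the terms with $j\ge J$. This gives
$$\frac{4\eta}9J^2\sum_{j=J}^{2J-1}\Lambda_j^2\le128J.$$
By the Cauchy–Schwarz inequality,

$$\sum_{j=J}^{2J-1}\Lambda_j\le\sqrt{288/\eta}<537. \tag{4.8}$$

The indices $1,\dots,K-1$ are covered by $\lceil\log_2K\rceil$ such ranges. By (3.2) and the Cauchy–Schwarz inequality, $\sum_i\gamma_iL_{ij}\le\Gamma\Lambda_j$. Since $N_i(K)\le1+10\sum_{j<K}L_{ij}$ and $\sum_i\gamma_i\le\Gamma$, we obtain
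$$\sum_i\gamma_iN_i(K)\le\Gamma\big(1+5370\lceil\log_2K\rceil\big).$$
This proves the bound for $K\ge2$, and $N_i(1)=0$. Each pass and each renewal uses one solve. Every pass except the last of a call ends with a renewal, which gives the count of solves.

It remains to prove the last assertions. Proposition 4.1 bounds $(y^k,u^k)$. We have $v^k-u^k=y^k-a^k\to0$ and $\mu_k\to0$. Passing to the limit in (i) and (4.1) shows that limit points are saddle points.

The sequences $Ax^k$ and $c^\top x^k$ are bounded. If $(x^k)$ were unbounded, a subsequence of $x^k/\|x^k\|$ would converge to a recession direction $h\ne0$ of $X$ with $Ah=0$ and $c^\top h=0$. The solution set would then contain a ray. □

The next theorem includes the cost of Step 1.

**Theorem 4.4.** *Assume (A1) and (A2). Let the sets $X_i$ be bounded, and let interior points $z_i$ with $\|\nabla B_i(z_i)\|_{z_i}^*\le1/80$ be given. Take $y^1=0$ and $u^1=0$, let $0<\varepsilon\le d_0^2$, and put*
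$$\chi_i=\|c_i+\lambda A_i^\top a_i(z_i)\|_{z_i}^*.$$
*Step 1 can be carried out without knowing $d_0$, using $O(\log(2+d_0^2/\varepsilon))$ sums of scalars, so that in round $K=\lceil36d_0^2/\varepsilon\rceil$*
$$|c^\top x^K-f^*|\le2\varepsilon,\qquad\Big\|\sum_ia_i(x_i^K)\Big\|\le\sqrt{\frac p\lambda}\;\frac\varepsilon{d_0}.$$
*The total cost of all Newton steps up to this round, including those of Step 1, is*
$$O\Big(\sum_i\gamma_i\sqrt{\nu_i}\,\log\Big(2+\frac{d_0^2+\chi_i/\omega_i}\varepsilon\Big)\Big).$$
*The implied constants are absolute.*

*Proof.* Begin with the trial value $R_0=\sqrt\varepsilon$. A renewal at $z_i$ with $s=0$ and barrier weight $\max\{80\chi_i,\ \omega_i\eta\varepsilon\}$ gives an admissible state. Block $i$ lowers this weight to $\omega_i\eta\varepsilon$ by factors of at most two. By Remark 2.6, this takes $O(\sqrt{\nu_i}\log(2+\chi_i/(\omega_i\varepsilon)))$ Newton steps.

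As long as (3.3) fails, double $R_0$ and let each block multiply its barrier weight by four, in two calls. Each doubling costs $O(\sqrt{\nu_i})$ Newton steps per block and one sum of scalars.

The proof of (4.2) does not use (3.3). For $k=1$ it gives
$$\|t^1-s^1\|\le2d_0+\sqrt{12\eta}\,R_0\le2d_0+R_0/3.$$
Hence (3.3) holds as soon as $R_0\ge3d_0$. There are thus $O(\log(2+d_0^2/\varepsilon))$ doublings, and at the end $R\le6d_0$.

Now apply Theorem 4.3. For the objective, use also $\|u^*\|\le d_0\sqrt{\lambda/p}$, where $\|u^*\|$ is the norm in $\mathbb R^m$. □

For linear programs, restarting in the manner of [25] gives linear convergence. The condition number of the problem then enters the Newton count only through its logarithm.

**Corollary 4.5.** *Assume (A1) and (A2). Let the sets $X_i$ be polyhedra, let $\lambda=1$, and let $R_0\ge3d_0$. There is a constant $\kappa$, depending only on the data of (SP), with the following property. Take*
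$$K\ge\max\{2,\ 16\kappa(1+\|s^1\|+2R_0)\}.$$
*After every $K$ rounds, restart Algorithm 3.2 from $(y^K,u^K)$ with half the previous value of $R_0$. Then run number $j=0,1,\dots$ satisfies Theorem 4.3 (i) and (ii) with $R=2^{-j}R_0$, for some saddle point. Apart from the very first initialization, the Newton steps of each run cost $O(\Gamma\log K)$.*

*Proof.* Write $X=\{x:Gx\le h\}$, and let $S^*$ be the set of all $s^*=a(x^*)+u^*$ over the saddle points. Consider the following linear system in $(x,v,\pi)$:
$$Gx\le h,\quad\pi\ge0,\quad A^\top v-c=G^\top\pi,\quad P_{\mathcal V}a(x)=0,\quad P_{\mathcal A}v=0,\quad c^\top x-b^\top v+h^\top\pi\le0.$$
Given the third relation, the last expression equals $\langle v,a(x)\rangle+\pi^\top(h-Gx)$. Hence the pairs $(x,v)$ occurring in solutions are exactly the saddle points.

By (4.1) and linear programming duality, there is $\pi$ such that $(x^k,v^k,\pi)$ satisfies the first three relations and $\pi^\top(h-Gx^k)\le3\mu_k$. The next two relations are each violated by at most $\|a^k-y^k\|$. Moreover,
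$$\langle v^k,a^k\rangle=\tfrac14\big(\|s^k\|^2-\|t^k\|^2\big)\le\|s^k\|\,\|a^k-y^k\|.$$
Hoffman's theorem [26] bounds the distance to the solution set of a consistent linear system by a constant multiple of the violation. It gives

$$\operatorname{dist}(s^k,S^*)\le\kappa\big((1+\|s^k\|)\|a^k-y^k\|+3\mu_k\big). \tag{4.9}$$

Suppose inductively that each run $i\le j$ starts within distance $2^{-i}R_0/3$ of $S^*$. As in the proof of Theorem 4.4, condition (3.3) then holds for these runs, and Proposition 4.1 applies to run $i$ with $R=2^{-i}R_0$. Run $i$ stays within $2^{-i}R_0$ of its starting point. So all iterates $s$ up to run $j$ have norm at most $\|s^1\|+2R_0$, where $s^1$ is the original starting point.

By (4.5), (4.9) and the choice of $K$, run $j$ ends within distance $2^{-j}R_0/6$ of $S^*$. This completes the induction.

At a restart $s$ is unchanged and the barrier weights are multiplied by $K/4$. Remark 2.6 and Theorem 4.3 (iii) now give the cost. □

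*Remark 4.6 (sharpness).* Two standard examples show that the orders in Theorem 4.3 (i) and (iii) cannot be improved within natural classes of methods that contain Algorithm 3.2.

(a) *Rounds.* We use a chain, as in [27]. Take $c=0$, $\lambda=1$, variables $\alpha_1,\dots,\alpha_{K+1}$, and the constraints $\alpha_1-1=0$ and $\alpha_j-\alpha_{j-1}=0$ for $j\ge2$. Give the odd variables and the constant term to block 1, and the even variables to block 2. Each block is a large ball centered at zero, so $\nu_1=\nu_2=1$.

Consider methods that start at zero and obey two rules. A variable stays zero while all its constraints have zero price, allocation and constant term. The price and allocations of a constraint stay zero while both blocks report zero for it. Algorithm 3.2 obeys these rules here, because $A_i^\top A_i$ is diagonal and $H$ is a multiple of the identity plus a multiple of $zz^\top$.

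For any such method $\alpha_{K+1}=0$ in round $K$, so the $K+1$ residuals sum to $-1$. With $u^*=0$ we have $d_0^2=2K$. The residual norm is therefore at least $(K+1)^{-1/2}\ge d_0/(2K)$.

(b) *Newton steps.* Following [28], take $X=\mathbb R_+^\nu$ and $B=-\sum_j\log x_j$. A step of local norm at most $1/8$ increases $B$ by at most $\sqrt\nu/7$. Starting from $(1,\dots,1)$, a reduction of $\sum_jx_j$ by a factor $K$ increases $B$ by at least $\nu\log K$. Any method with such short steps thus needs at least $7\sqrt\nu\log K$ of them, even without coupling.

*Remark 4.7.* The proof of Theorem 4.3 uses only that $\mathcal A$ is a subspace. For a general constraint $a(x)\in\mathcal A$, take prices in $\mathcal V=\mathcal A^\perp$ and replace Step 2 by $\hat y=2P_{\mathcal A}a-y$ and $\hat u=u-2\lambda P_{\mathcal V}a$. Use the norm $(\lambda\|y\|^2+\|u\|^2/\lambda)^{1/2}$. Then (i) becomes $\operatorname{dist}(a(x^K),\mathcal A)\le5R/(2\sqrt\lambda\,K)$, the multiplier term in (ii) becomes $\langle u^*,a(x^K)\rangle$, and (iii) is unchanged. This covers consensus constraints and the nonanticipativity constraints of scenario decomposition.
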